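\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Non-uniqueness and NP-hardness in the finite element approximation of a convex
optimal control problem governed by an elliptic variational inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olgu\'in and Tarzia, Int. J. Differ. Equ. (2015), discretized a strongly convex optimal control
problem for the obstacle problem by linear finite elements. They asked whether the inequalities
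which give convexity, and hence uniqueness, remain true after discretization. We show that the
answer is negative in general, however fine the mesh is. For fixed constant data on a
sufficiently long rectangle, we construct quasi-uniform triangulations of size $h\asymp 1/N$ on
which the discrete problem has exactly $2^N$ global minimizers. For the uniform refinements of
any fixed planar triangulation with rational vertices, and with a prescribed heat source as the
input, we prove a dichotomy: the discrete problem is a convex quadratic program, solvable in
polynomial time, if no triangle is obtuse, and it is NP-hard if one triangle is obtuse. Without
a heat source, it is NP-hard on a family of perforated polygons, with the boundary flux as the
input. The hard instances have data which vary on the scale of the mesh, and the hardness
concerns the optimal cost up to an error of order $h^6$.
\end{abstract}

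\section{Introduction}

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz polyhedral domain, with its boundary
divided into a part $\Gamma_1$ of positive measure and the remainder $\Gamma_2$. The state $u$
solves the free boundary problem $(S)$:
\[
 u\ge0,\quad -\Delta u\ge f+g,\quad u(\Delta u+f+g)=0\ \text{ in }\Omega;\qquad
 u=b\ \text{ on }\Gamma_1;\qquad -\frac{\partial u}{\partial n}=q\ \text{ on }\Gamma_2 .
\]
Here $g$ is the control, $b>0$ is a constant temperature, $q$ is a heat flux and $f$ is a
prescribed heat source. We write
\[
 H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad K=\{v\in H^1(\Omega):v\ge0,\ v|_{\Gamma_1}=b\},\quad
 a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,
\]
and we understand $(S)$ as the variational inequality
\begin{equation}\label{vi}
 u_g\in K,\qquad a(u_g,v-u_g)\ge(f+g,v-u_g)_H-(q,v-u_g)_Q\qquad\forall v\in K .
\end{equation}

\noindent Problem $(P)$: Given $M>0$, minimize
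$J(g)=\frac12\|u_g\|_H^2+\frac M2\|g\|_H^2$ over $g\in H$.

\medskip
The map $g\mapsto u_g$ is nonnegative and pointwise convex. Therefore $J$ is strongly convex and
$(P)$ has exactly one solution \cite{BT,Mignot}. The source $f$ only translates the argument of
this map, so it does not affect these facts.

Olgu\'in and Tarzia \cite{OT} took $f=0$ and replaced $K$ in \eqref{vi} by its subset $K_h$ of
continuous piecewise linear functions on a triangulation $\tau_h$. This defines the discrete
state $u_{hg}$ and the following problem.

\medskip
\noindent Problem $(P_h)$: Minimize $J_h(g)=\frac12\|u_{hg}\|_H^2+\frac M2\|g\|_H^2$ over $g\in H$.

\medskip
They proved that solutions of $(P_h)$ exist and converge to the solution of $(P)$, and they left
an open problem, posed again in \cite{OT2} for a Robin condition. Given $g_1,g_2\in H$ and
$\mu\in[0,1]$, let $u_{h3}=\mu u_{hg_1}+(1-\mu)u_{hg_2}$, and let $u_{h4}$ be the discrete state
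of $\mu g_1+(1-\mu)g_2$. Is it always true that
\begin{equation}\label{C1}
 0\le u_{h4}\le u_{h3}\quad\text{in }\Omega,
\end{equation}
or at least that
\begin{equation}\label{C2}
 \|u_{h4}\|_H\le\|u_{h3}\|_H\ ?
\end{equation}
Either inequality would make $J_h$ strongly convex and the discrete optimal control unique.

For the optimal control of obstacle problems, error estimates under a quadratic growth condition
are given in \cite{MT}, and a sufficient condition for a discrete stationary point to be the
unique global minimizer is given in \cite{ADH}. Nonlinear tracking problems can have several
global minimizers when the targets are suitably chosen \cite{CH,Pighin}, but then the continuous
problem is already nonconvex. General bilevel and complementarity constrained programs are
NP-hard \cite{Jeroslow}, but there the matrices are part of the input. In $(P_h)$ the target is
zero, the continuous problem is strongly convex, and the matrices are the usual stiffness and
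mass matrices. We know of no earlier result on non-uniqueness or hardness in this situation.

Our purpose is to settle the open problem and to determine how much can be lost in passing from
$(P)$ to $(P_h)$.

In Section 2, we show that \eqref{C1} holds exactly when the stiffness matrix has no positive
off-diagonal entry, and that \eqref{C2} holds exactly when $(P_h)$ is uniquely solvable for every
$f$. These facts follow from classical ideas. The main results are in the next two sections.

In Section 3, we take $f=q=0$ on a sufficiently long rectangle, which is an instance of the
problem of \cite{OT}. We construct regular quasi-uniform triangulations with $h\asymp1/N$ on
which $(P_h)$ has exactly $2^N$ solutions (Theorem \ref{many}). The data do not depend on $N$.

In Section 4, we refine uniformly an arbitrary planar triangulation with rational vertices and
regard $f$ as the input. Then $(P_h)$ is solvable in polynomial time if no initial triangle is
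obtuse, and it is NP-hard otherwise (Theorem \ref{hard}). A single obtuse angle suffices, however
close it is to a right angle. For $f=0$ we obtain NP-hardness on perforated polygons, with $q$ as
the input.

\section{Convexity of the discrete problem}

All triangulations are conforming, and $\overline\Gamma_1$ is a union of faces. The nodes outside
$\overline\Gamma_1$ are called free and form the set $\cN$. Their basis functions $\varphi_i$ span
the space $V_{h0}$, and $\varphi_0$ denotes the sum of the remaining basis functions. Thus
$K_h=\{b\varphi_0+\sum_{i\in\cN}u_i\varphi_i:u_i\ge0\}$. We put
$a_{ij}=a(\varphi_i,\varphi_j)$, $m_{ij}=(\varphi_i,\varphi_j)_H$ and
\[
 \xi_i(u,g)=a(u,\varphi_i)-(f+g,\varphi_i)_H+(q,\varphi_i)_Q,\qquad i\in\cN .
\]
Then $u=u_{hg}$ if and only if $u$ and its residual $\xi=\xi(u,g)$ satisfy
\begin{equation}\label{lcp}
 u\in K_h,\qquad \xi_i\ge0,\qquad u_i\xi_i=0\qquad\forall i\in\cN .
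\end{equation}
The state is a continuous piecewise affine function of the $H$-projection of $g$ onto $V_{h0}$.
Hence $(P_h)$ has solutions, and they belong to $V_{h0}$. For $u\in b\varphi_0+V_{h0}$ and
$\xi\in\mathbb R^{\cN}$, let $G(u,\xi)$ be the unique $g\in V_{h0}$ with $\xi(u,g)=\xi$. The map
$G$ is affine.

\begin{theorem}\label{conv}
For every triangulation we have:
\begin{enumerate}
\item[a)] The inequality \eqref{C1} holds for all $g_1,g_2,\mu$ if and only if
\begin{equation}\label{Z}
 a_{ij}\le0\qquad\forall i,j\in\cN,\ i\ne j .
\end{equation}
\item[b)] The following properties are equivalent, and they follow from \eqref{Z}:
\begin{enumerate}
\item[(i)] \eqref{C2} holds for all $g_1,g_2,\mu$;
\item[(ii)] $(P_h)$ has a unique solution for every $f\in H$;
\item[(iii)] $J_h$ is convex;
\item[(iv)] $\|u_{hg}\|_H\le\|v\|_H$ whenever $v\in K_h$ and $\xi(v,g)\ge0$.
\end{enumerate}
\item[c)] These four properties fail if there are distinct $i,j,k\in\cN$ with $a_{ij}>0$,
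$a_{jk}\le0<m_{jk}$ and $m_{ik}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Assume \eqref{Z}, and let $v\in K_h$ satisfy $\xi(v,g)\ge0$. Let $e^\pm\in V_{h0}$ be the nodal
positive and negative parts of $e=u_{hg}-v$. Where $e_i>0$ we have $\xi_i(u_{hg},g)=0$, so
$a(e,e^+)\le0$. Hence $a(e^+,e^+)=a(e,e^+)+a(e^-,e^+)\le0$, that is, $u_{hg}\le v$. This proves
(iv), and the choice $v=u_{h3}$ gives \eqref{C1}.

For the converse, take $i\in\cN$ and $I\subset\cN\setminus\{i\}$. Define
$z=\varphi_i+\sum_{l\in I}z_l\varphi_l$ by $a(z,\varphi_l)=0$ for $l\in I$, and let
$\zeta=(a(z,\varphi_l))_{l\in\cN}$, so that $\zeta_i=a(z,z)>0$. Choose $u\in K_h$ whose free nodal
values are positive exactly on $I$, and $\xi\ge0$ which vanishes exactly on $I\cup\{i\}$. Put
\[
 g(t)=G(u+tz,\xi)=G(u,\xi-t\zeta).
\]
The first pair satisfies \eqref{lcp} for small $t\ge0$, and the second for small $t\le0$. Thus
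\begin{equation}\label{kink}
 u_{hg(t)}=u+\max(t,0)\,z\qquad\text{for small }|t| .
\end{equation}
Now \eqref{C1} implies $z\ge0$. For $I=\{j\}$ we have $z_j=-a_{ij}/a_{jj}$, and \eqref{Z} follows.

b) A change of $f$ translates the control and adds an affine function to $J_h$. So (i), (iii) and
(iv) do not depend on $f$. The choice $v=u_{h3}$ gives (iv)$\Rightarrow$(i). Property (i) makes
$J_h$ strictly convex, which gives (ii).

Assume (ii), and let $F$ be the restriction of $J_h$ to $V_{h0}$ for $f=0$. Then
$F-(p,\cdot)_H$ has a unique minimizer for every $p=Mf\in V_{h0}$. Since $F$ is continuous and
superlinear, the value of its convex envelope at any $g$ is a finite convex combination
$\sum\lambda_kF(g_k)$ with $\lambda_k>0$ and $g=\sum\lambda_kg_k$ \cite[Section X.1.5]{HL}. If $p$
is a subgradient of the envelope at $g$, every $g_k$ minimizes $F-(p,\cdot)_H$. Hence $g_k=g$, so
$F$ equals its envelope. This gives (iii).

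Assume (iii). On each line, $\Psi(g)=\frac12\|u_{hg}\|_H^2$ consists of finitely many convex
quadratic pieces, and its derivative has the same jumps as that of $J_h$. So $\Psi$ is convex.
Let $v=b\varphi_0+v^0\in K_h$ with $\xi=\xi(v,g)\ge0$, and put
$v_\varepsilon=b\varphi_0+v^0/(1-\varepsilon)$ for $0<\varepsilon<1$. We have
\[
 G(v,\xi)=(1-\varepsilon)\,G(v_\varepsilon,0)+\varepsilon\,G(b\varphi_0,\xi/\varepsilon),
\]
and both pairs on the right satisfy \eqref{lcp}. Therefore
$\|u_{hg}\|_H^2\le(1-\varepsilon)\|v_\varepsilon\|_H^2+\varepsilon\|b\varphi_0\|_H^2$, and
$\varepsilon\to0$ gives (iv).

c) Take $I=\{j,k\}$ in \eqref{kink}, and let $D=a_{jj}a_{kk}-a_{jk}^2>0$. Since $a_{ik}=0$, we get
$z_j=-a_{ij}a_{kk}/D<0$ and $z_k=a_{ij}a_{jk}/D\le0$, whence $(z,\varphi_k)_H<0$. The derivative of
$J_h(g(t))$ jumps by $(u,z)_H$ at $t=0$, and this is negative if $u_k$ is large.
\end{proof}

\noindent\textbf{Remark 1}: Under (iv), the optimal state and control form the unique solution of
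the strictly convex quadratic program
\begin{equation}\label{qp}
 \min\Big\{\tfrac12\|v\|_H^2+\tfrac M2\|g\|_H^2:\ v\in K_h,\ g\in V_{h0},\ \xi(v,g)\ge0\Big\}.
\end{equation}

\noindent\textbf{Remark 2}: The sufficiency in a) is the least element property of Z-matrices
\cite{CPS}, and a) is a finite element form of the description of cones with a subadditive
projection \cite{NN}. The step from (ii) to (iii) is a variant of the convexity of Chebyshev sets,
which was applied to optimal control in \cite{CH}.

\section{Non-uniqueness of the discrete optimal control}

On a mesh as in Theorem \ref{conv} c), uniqueness fails for some source $f$ which depends on the
mesh. One could still hope for uniqueness when the data are fixed and $h$ is small. We now show
that this is false too. Let $x_*=2.365\ldots$ be the root of $\tan x+\tanh x=0$ in $(\pi/2,\pi)$.

\begin{theorem}\label{many}
Let $b,M>0$ and $X_0>X_*:=\sqrt2\,M^{1/4}x_*$. Let $\Omega=(0,X_0)\times(0,1)$,
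$\Gamma_1=\{0\}\times(0,1)$ and $f=q=0$. There is a regular and quasi-uniform family of
triangulations, one for each sufficiently large integer $N$, with $h\asymp1/N$, on which $(P_h)$
has exactly $2^N$ solutions.
\end{theorem}

For example, one may take $b=M=1$ and $X_0=4$. The mesh will contain a column of $N$ cells along
the discrete free boundary. Each cell has two states of equal cost, and the choice between them
changes no nodal value outside the cell.

As in \cite{Benamou}, it is convenient to combine the state and the control into one complex
function. Let $\sigma=M^{-1/2}$ and define the bilinear form, without complex conjugation,
\[
 \cA(y,v)=a(y,v)+\ii\sigma\int_\Omega yv\,dx .
\]
For $y=w+\ii\sigma u$ with $w\in V_{h0}$ and $u\in K_h$, we have
\begin{equation}\label{cx}
 \cA(y,\varphi_l)=-\eta_l+\ii\sigma\xi_l,\qquad \xi_l=\xi_l(u,-w),\quad
 \eta_l=\sigma^2(u,\varphi_l)_H-a(w,\varphi_l).
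\end{equation}
The first identity below is the usual expansion at a stationary point; compare \cite{ADH}.

\begin{lemma}\label{ident}
Suppose that $\xi_l\ge0$ and $u_l\xi_l=w_l\xi_l=u_l\eta_l=0$ for all $l\in\cN$. Then $u$ is the
state of the control $-w$. For every control $g$, with state $\tilde u$ and residual $\tilde\xi$,
\begin{equation}\label{gap}
 J_h(g)-J_h(-w)=\tfrac12\|\tilde u-u\|_H^2+\tfrac M2\|g+w\|_H^2
 +M\sum_{l\in\cN}\big(\eta_l\tilde u_l+w_l\tilde\xi_l\big).
\end{equation}
Moreover,
\begin{equation}\label{val}
 J_h(-w)=-\tfrac12Mb\,\re\cA(y,\varphi_0).
\end{equation}
\end{lemma}

\begin{proof}
The first assertion is \eqref{lcp}. With $e=\tilde u-u$ we have
\[
 \sum\eta_l\tilde u_l=\sigma^2(u,e)_H-a(w,e),\qquad \sum w_l\tilde\xi_l=a(e,w)-(g+w,w)_H .
\]
Adding these equalities and expanding the squares in $J_h$ gives \eqref{gap}. Next,
$\im\big(\bar y_l\,\cA(y,\varphi_l)\big)=\sigma(w_l\xi_l+u_l\eta_l)=0$ for $l\in\cN$. Therefore
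\[
 \frac{2\sigma}{M}J_h(-w)=\im\cA(y,\bar y)=\im\big(-\ii\sigma b\,\cA(y,\varphi_0)\big),
\]
which is \eqref{val}.
\end{proof}

The reference cell is the rectangle $[0,12]\times[-9,9]$ with the nodes
\[
 k^\pm=(0,\pm9),\quad c=(3,0),\quad p^\pm=(6,\pm1),\quad s=(\theta,0),\quad r^\pm=(12,\pm9),
\]
where $7\le\theta\le9$. Its ten triangles and their areas are:
\[
\begin{array}{c|cccccc}
 \text{triangle}&k^+k^-c&k^\pm c\,p^\pm&k^\pm p^\pm r^\pm&s\,c\,p^\pm&s\,p^\pm r^\pm&s\,r^+r^-\\ \hline
 \text{area}&27&15&48&(\theta-3)/2&4\theta-21&9(12-\theta)
\end{array}
\]
A cell is a copy of it, scaled to height $\delta=1/N$. For a function $y$ on a cell, $\cA_l$
denotes the contribution of that cell to $\cA(y,\varphi_l)$. We write
$\cQ=\{z\in\mathbb C:\re z>0,\ \im z>0\}$.

\begin{lemma}\label{cell}
There are constants $W,\lambda>0$ with the following property. For each large $N$ there are
$\theta\in(7,9)$, numbers $y_0,Y_0\in\cQ$, and two piecewise linear functions $y^{\rm off}$ and
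$y^{\rm on}$ on the cell, both equal to $y_0$ at $k^\pm$, to $W$ at $c$ and to $0$ at
$p^\pm,r^\pm$, such that:
\begin{enumerate}
\item[a)] for $y^{\rm off}$ we have $y_s=0$ and $\im\cA_s>0$, and for $y^{\rm on}$ we have
$\im y_s>0$ and $\cA_s=0$;
\item[b)] for both functions, $\cA_c$ is real and negative, and $\re\cA_l<0<\im\cA_l$ for
$l=p^\pm,r^\pm$;
\item[c)] for both functions, $\cA_{k^+}=\cA_{k^-}=\frac12Y_0y_0$. Moreover $y_0\to1$ and
$Y_0\to\lambda$ as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix of $\cA$ on the cell is $\cA_{lm}=\alpha_{lm}+\ii t\beta_{lm}$. Here
$t=\sigma(\delta/18)^2$, and $\alpha,\beta$ are the stiffness and mass matrices of the reference
cell. A triangle $T$ with vertices $l,m,o$ contributes $-(l-o)\cdot(m-o)/(4|T|)$ to $\alpha_{lm}$,
$|m-o|^2/(4|T|)$ to $\alpha_{ll}$, $|T|/12$ to $\beta_{lm}$ and $|T|/6$ to $\beta_{ll}$. Omitting
equal superscripts $\pm$, we find
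\[
 \cA_{kc}=-\tfrac53+\tfrac72\ii t,\qquad \cA_{kp}=-\tfrac38+\tfrac{21}4\ii t,\qquad
 \cA_{kr}=-\tfrac7{48}+4\ii t,
\]
\[
 \cA_{sc}=\frac{3\theta-19}{\theta-3}+\frac{\theta-3}{12}\,\ii t,\qquad
 \cA_{ss}=\frac{10}{\theta-3}+\frac{50}{4\theta-21}+\frac9{12-\theta}+\frac{21}2\,\ii t .
\]
Both $\cA_{sc}$ and $\cA_{ss}$ lie in $\cQ$. As $t\to0$, the quantity
$(2\arg\cA_{sc}-\arg\cA_{ss})/t$ tends to $\frac43-\frac{735}{801}>0$ for $\theta=7$, and to
$\frac34-\frac{21}{16}<0$ for $\theta=9$. For small $t$ we can thus choose $\theta\in(7,9)$ with
\begin{equation}\label{tune}
 2\arg\cA_{sc}=\arg\cA_{ss} .
\end{equation}
For $0<W\le1$ we define
\[
 y^{\rm off}_s=0,\qquad y^{\rm on}_s=-W\cA_{sc}/\cA_{ss},\qquad
 y_0=1+\tfrac3{10}(7+\beta_{cc}W)\,\ii t .
\]

a) For $y^{\rm off}$ we have $\cA_s=W\cA_{sc}$. For $y^{\rm on}$ we have $\cA_s=0$, and
$\arg y_s^{\rm on}=\pi-\arg\cA_{sc}$ by \eqref{tune}.

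b) We have $\cA_c=2\cA_{kc}y_0+\cA_{cc}W+\cA_{sc}y_s$. The last term is real in both cases, by
\eqref{tune}. The sum of the first two terms is real by the choice of $y_0$. Since
$\re y_s=O(W)$ and $\im y_s=O(tW)$, we obtain, uniformly in $\theta$,
\[
 \cA_c=-\tfrac{10}3+O(W+t^2),\quad \re\cA_p=-\tfrac38+O(W+t^2),\quad
 \re\cA_r=-\tfrac7{48}+O(W+t^2),
\]
\[
 \im\cA_p=t\big(\tfrac{21}4-\tfrac{63}{80}+O(W)\big),\qquad
 \im\cA_r=t\big(4-\tfrac{49}{160}+O(W)\big).
\]
These have the stated signs when $W$ and $t$ are small.

c) The numbers $\cA_{k^\pm}$ are equal by symmetry. They do not involve $y_s$, because $s$ is not
a neighbour of $k^\pm$. On the reference cell, $\varphi_{k^+}+\varphi_{k^-}$ has Dirichlet integral
$3+2(\frac16+\frac{25}{48})=\frac{35}8$ and squared $L^2$ norm $\frac{27}2+21=\frac{69}2$. Hence
\[
 Y_0=\tfrac{35}8+\tfrac{69}2\ii t+2W\cA_{kc}/y_0 .
\]
Thus $\im Y_0=t(\frac{69}2+O(W))$ and $Y_0\to\lambda=\frac{35}8-\frac{10}3W$. It remains to fix a
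small $W$, independent of $N$.
\end{proof}

We now define the mesh. Fix $0<X_-<X_*<X_+<\min(X_0,\sqrt2\,M^{1/4}\pi)$, and let
$X\in[X_-,X_+]$. We stack $N$ cells in $[X,X+2\delta/3]\times[0,1]$. The part of $\Omega$ on their
left and the part on their right are each divided into $N\times N$ equal rectangles, and every
rectangle is cut along both diagonals. After multiplication by $N$, all triangles belong, up to
translation, to a compact family of nondegenerate triangles. So these meshes are regular and
quasi-uniform.

\begin{lemma}\label{bulk}
For each large $N$ there are $X\in[X_-,X_+]$ and a piecewise linear function $y$ on
$[0,X]\times[0,1]$ such that:
\begin{enumerate}
\item[a)] $y=y_0$ on $\{x_1=X\}$, $y$ is a constant positive multiple of $\ii$ on $\Gamma_1$, and
$y_l\in\cQ$ at the free nodes;
\item[b)] if $y$ is extended to each cell by $y^{\rm off}$ or $y^{\rm on}$, then
$\cA(y,\varphi_l)=0$ at all free nodes with $x_1\le X$.
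\end{enumerate}
\end{lemma}

\begin{proof}
We give $y$ a common value $y_m$ on the line $x_1=X(1-m/N)$, for $0\le m\le N$, and a common value
$y_{m+1/2}$ at the centres between the lines $m$ and $m+1$. Put
\[
 \varepsilon=\sigma X\delta^2,\quad D=2\Big(X+\frac1X\Big)+\frac{\ii\varepsilon}6,\quad
 P=\frac1X+\frac{\ii\varepsilon}{12},\quad R=\frac{\ii\varepsilon}4+\frac{\varepsilon^2}{36D},\quad
 \nu=\frac{\overline D}{D}.
\]
Consider a rectangle with the values $y',y''$ on its vertical sides and $\frac12(y'+y'')+e$ at its
centre. Its contribution to $\cA(y,y)$ is
\[
 P(y'-y'')^2+\frac{\ii\varepsilon}4(y'+y'')^2+\frac{\ii\varepsilon}3(y'+y'')e+De^2 .
\]
The equation at the centre says that this is stationary in $e$. It gives the centre value
$\frac\nu2(y'+y'')$ and reduces the contribution to $P(y'-y'')^2+R(y'+y'')^2$. By symmetry, each
of the two corners with value $y'$ then receives one half of $P(y'-y'')+R(y'+y'')$. Therefore b)
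holds if we define recursively
\begin{equation}\label{rec}
\begin{gathered}
 \frac{y_{m+1}}{y_m}=\frac{P+R+Y_m}{P-R},\qquad
 \frac{y_{m+1/2}}{y_m}=\frac\nu2\Big(1+\frac{y_{m+1}}{y_m}\Big)=\frac{\nu\,(2P+Y_m)}{2(P-R)},\\
 Y_{m+1}y_{m+1}=P(y_{m+1}-y_m)+R(y_{m+1}+y_m).
\end{gathered}
\end{equation}
These relations imply
\[
 Y_{m+1}|y_{m+1}|^2=Y_m|y_m|^2+P|y_{m+1}-y_m|^2+R|y_{m+1}+y_m|^2 .
\]
For large $N$ we have $P,R,Y_0\in\cQ$. By induction, $y_m\ne0$ and $Y_m\in\cQ$ for all $m$. Also
\[
 \arg(P-R)=-\frac{X\varepsilon}6+O(\varepsilon^2)\ <\
 \arg\nu=-\frac{\varepsilon}{6(X+1/X)}+O(\varepsilon^2)\ <\ 0 .
\]
Since $\arg(1+z)<\arg z$ when $\im z>0$, we deduce from \eqref{rec} that
\begin{equation}\label{phase}
 0<\arg(y_{m+1/2}/y_m)<\arg(y_{m+1}/y_m)<\pi .
\end{equation}
Let $\Theta_m=\arg y_0+\sum_{j<m}\arg(y_{j+1}/y_j)$. These numbers are positive, increasing in $m$
and continuous in $X$. By \eqref{phase}, a) holds as soon as $\Theta_N=\pi/2$.

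To find such an $X$, define $\omega$ near $0$, with $\re\omega>0$, by
\[
 \cosh\omega=\frac{P+R}{P-R}=1+\frac{\ii\sigma X^2}{2N^2}+O(N^{-4}).
\]
Then $N\omega\to(1+\ii)\bar x$, where $\bar x=X/(\sqrt2M^{1/4})$. From \eqref{rec} we get
$y_{m+1}+y_{m-1}=2y_m\cosh\omega$, and so
\[
 y_m=y_0\cosh m\omega+\frac{Y_0y_0}{P-R}\,\frac{\sinh m\omega}{\sinh\omega}.
\]
Let $E(z)=\sinh z/z$. On bounded sets $\cosh z-E(z)=O(|z|)$, so Lemma \ref{cell} c) gives
\[
 \frac{y_m}{1+\lambda Xm}=E\big((1+\ii)\bar x\,m/N\big)+o(1)\qquad\text{uniformly for }0\le m\le N .
\]
We have $E(0)=1$ and
\[
 2x\,E((1+\ii)x)=(\cosh x\sin x+\sinh x\cos x)+\ii\,(\cosh x\sin x-\sinh x\cos x).
\]
On $(0,\pi)$ the imaginary part is positive. The real part is positive before $x_*$ and negative
after it. The difference between $\Theta_m$ and $\arg E((1+\ii)\bar xm/N)\in[0,\pi)$ is within
$o(1)$ of $2\pi\mathbb Z$. It is $o(1)$ for $m=0$, and it changes by at most $\pi+o(1)$ at each
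step. Hence $\Theta_N\to\arg E((1+\ii)\bar x)$. For large $N$ we thus have $\Theta_N<\pi/2$ at
$X=X_-$ and $\Theta_N>\pi/2$ at $X=X_+$, and the intermediate value theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{many}]
Let $I$ be any subset of the $N$ cells. Extend the function of Lemma \ref{bulk} by $y^{\rm on}$ on
the cells of $I$, by $y^{\rm off}$ on the other cells, and by $0$ on their right. Multiply it by
the positive constant which makes it equal to $\ii\sigma b$ on $\Gamma_1$, and call the result
$w^I+\ii\sigma u^I$. By \eqref{cx} and Lemmas \ref{cell} and \ref{bulk}, the signs at the free
nodes are as follows:
\[
\begin{array}{l|cccc}
 \text{node}&u&w&\xi&\eta\\ \hline
 x_1\le X&+&+&0&0\\
 c&0&+&0&+\\
 p^\pm,\ r^\pm&0&0&+&+\\
 s,\ \text{cell in }I&+&-&0&0\\
 s,\ \text{cell not in }I&0&0&+&-\\
 x_1>X+2\delta/3&0&0&0&0
\end{array}
\]
So Lemma \ref{ident} applies. The $2^N$ controls $-w^I$ are distinct. By \eqref{val} they have a
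common cost $\bar J$, since the functions do not depend on $I$ near $\Gamma_1$.

Now let $g\in H$ be arbitrary, with state $\tilde u$ and residual $\tilde\xi$. Choose for $I$ the
set of cells in which $\tilde u_s>0$. In these cells $\eta_s=\tilde\xi_s=0$, and in the other
cells $w_s=\tilde u_s=0$. The nodes $s$ therefore contribute nothing to the sum in \eqref{gap},
and all its other terms are nonnegative. We conclude that
\[
 J_h(g)\ge\bar J+\tfrac M2\|g+w^I\|_H^2 .
\]
Hence the solutions of $(P_h)$ are exactly the controls $-w^I$.
\end{proof}

\section{Complexity of the discrete optimal control problem}

We fix rational numbers $b,M>0$, a polygon $\Omega\subset\mathbb R^2$, and an initial
triangulation with rational vertices for which $\overline\Gamma_1$ is a union of edges. Its $N$-th
uniform refinement divides each triangle into $N^2$ congruent triangles by lines parallel to the
sides. The data $f$ and $q$ enter $(P_h)$ only through the loads
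\[
 F_l=(f,\varphi_l)_H-(q,\varphi_l)_Q,\qquad l\in\cN .
\]
Every load vector is produced by some $f\in V_{h0}$ with $q=0$. An instance consists of $N$ and a
list of rational loads. In the decision problem we are also given a rational $\Lambda$, and we
ask whether $\min J_h\le\Lambda$.

\begin{theorem}\label{hard}
With the above notation we have:
\begin{enumerate}
\item[a)] If no initial triangle is obtuse, then $(P_h)$ has a unique solution, which can be
computed exactly in polynomial time.
\item[b)] If some initial triangle is obtuse, the decision problem is NP-complete. Moreover, there
are constants $c_0,C_0>0$ such that it is NP-hard to compute $\min J_h$ with an error at most
$c_0N^{-6}$, even for loads $|F_l|\le C_0$ with $O(\log N)$ bits each.
\item[c)] The conclusions of b) also hold with $f=0$ and loads produced by $q$, on a sequence of
domains $\Omega_N$ obtained by removing disjoint mesh triangles from a uniformly triangulated
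parallelogram. The mesh triangles may have the shape of any given obtuse triangle with rational
vertices.
\end{enumerate}
\end{theorem}

We will reduce from the computation of the independence number $\alpha(\mathcal G)$ of a planar
graph of maximum degree three, which is NP-hard \cite{GJ}. The loads will confine the positive
values of the state to a thin network. Each vertex of the graph becomes a node which may or may
not touch the obstacle. Each edge becomes a path which raises the cost when both of its ends
leave the obstacle.

Inside an obtuse initial triangle, we use affine coordinates in which the nodes are points of
$\mathbb Z^2$ and the edges have the directions $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(1,1)$. We choose
them so that the edges of direction $e_3$, which we call diagonal, are opposite to the obtuse
angles.

An \emph{$L$-network} is a finite set $\cX\subset\mathbb Z^2$, divided into a set $\cS$ of
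\emph{switches} and a set $\cY$, with the following structure. The graph induced on $\cX$ has
degree at most three. It is a union of paths which have only switches in common and contain
switches only as ends. A path is either a \emph{wire}, which joins two different switches, or a
\emph{stub}, which has three edges and contains one switch. We also require:
\begin{enumerate}
\item[(N1)] two switches are joined by at most one wire;
\item[(N2)] each wire has between $2L$ and $5L$ edges, of which $1$, $3$ or $5$ are diagonal;
\item[(N3)] from each switch there starts a path whose first edge is diagonal and whose next two
edges are not.
\end{enumerate}
The switches and the wires are the vertices and the edges of a graph $\mathcal G_\cX$.

\begin{lemma}\label{net}
For every fixed sufficiently large $L$, it is NP-hard to decide whether
$\alpha(\mathcal G_\cX)\ge k$, given an integer $k$ and an $L$-network $\cX$ contained in a square
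whose side is polynomially bounded in $|\cX|$.
\end{lemma}

\begin{proof}
For $P\in\mathbb Z^2$ put
\[
 P^-=P_1\,(3L+4,L+4)+P_2\,(L+4,3L+4),\qquad P^+=P^-+(L+3,L+3).
\]
We join these points by three types of links, described by their successive steps:
\[
 e_3e_1^Le_3e_2^Le_3\ \text{ from }P^-\text{ to }P^+\ \text{ (type 0)},\qquad
 e_j^Le_3e_j^L\ \text{ from }P^+\text{ to }(P+e_j)^-\ \text{ (type }j=1,2).
\]
No link has a chord. After division by $L$, the links tend to the sets
$([0,1]\times\{0\})\cup(\{1\}\times[0,1])$, $[1,3]\times\{1\}$, $\{1\}\times[1,3]$ and their
translates by $(3,1)\mathbb Z+(1,3)\mathbb Z$. These meet only at the prescribed common ends. Seen
from $P^-$, the three links start along the points $(i,1)$, $(-i,0)$ and $(0,-i)$, with $i\ge1$.
Seen from $P^+$, they start along $(-1,-i)$, $(i,0)$ and $(0,i)$. No lattice edge joins two of
these branches. So for large $L$ the union of all links is an induced subgraph of the lattice.

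Let $\mathcal G$ be a planar graph of maximum degree three without isolated vertices. In
polynomial time it can be drawn in a square grid of polynomial size, with its edges as internally
disjoint grid paths \cite{TT,Valiant}. Replace each grid edge from $P$ to $P+e_j$ used in the
drawing by the corresponding link of type $j$. Add the link from $P^-$ to $P^+$ whenever both
points are used. At most three edges of the drawing meet at $P$, so the result is a subdivision
of $\mathcal G$.

We declare all ends of these links to be switches, with the following correction. If an edge of
$\mathcal G$ has received an odd number of interior switches, we cancel one of them. This merges
two links of different types into a path with $2$ or $4$ diagonal edges, which contains a run
$e_1^L$. In the middle of this run we replace the steps $e_1,e_1$ by $e_3,e_1,-e_2$. This adds one
diagonal edge and creates no chord. Finally, at each switch whose link of type 0 is unused, we add
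the first three edges of that link as a stub.

We have obtained an $L$-network. Its graph arises from $\mathcal G$ by inserting an even number of
vertices in each edge. The insertion of two vertices in an edge raises the independence number by
exactly one \cite{Poljak}, so $\alpha(\mathcal G_\cX)-\alpha(\mathcal G)$ is known.
\end{proof}

For a network in the interior of the obtuse triangle, define
\[
 A=(a_{lm})_{l,m\in\cX},\qquad B=N^2(m_{lm})_{l,m\in\cX}.
\]
Their entries belong to a finite set of rational numbers which does not depend on $N$ or $L$.
Each triangle which contains an edge $e=lm$ contributes $-\frac12\cot\vartheta$ to $A_e=a_{lm}$,
where $\vartheta$ is the opposite angle. Therefore
\begin{equation}\label{AB}
\begin{gathered}
 A_e>0\ \text{ on diagonal edges},\qquad A_e<0\ \text{ on the other edges},\qquad B_e>0,\\
 c|v|^2\le v^TAv\le C|v|^2,\qquad c|v|^2\le v^TBv\le C|v|^2\qquad\forall v\in\mathbb R^\cX .
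\end{gathered}
\end{equation}
The lower bound for $A$ holds because each node of $\cX$ has a neighbour outside $\cX$. Here
$|\cdot|$ is the Euclidean norm, and $c,C$ denote positive constants independent of $N$ and $\cX$.
They are also independent of $L$ until $L$ is fixed in Lemma \ref{lim}.

For $s\in\cS$, let $z_s\in\mathbb R^\cX$ be equal to $1$ at $s$ and to $0$ at the other switches,
with $Az_s=0$ on $\cY$. We put
\[
 \Sigma_{ss'}=z_s^TAz_{s'}=(Az_s)_{s'},\qquad T_{ss'}=z_s^TBz_{s'} .
\]

\begin{lemma}\label{wire}
There is $\rho\in(0,1)$ such that, for all large $L$, we have:
\begin{enumerate}
\item[a)] $\Sigma_{ss},T_{ss}\in[c,C]$, and $\Sigma_{ss'}=T_{ss'}=0$ if $s\ne s'$ are not joined
by a wire;
\item[b)] if $s$ and $s'$ are joined by a wire, then $0<\Sigma_{ss'}\le C\rho^L$ and
$T_{ss'}\le-(cL-C)\Sigma_{ss'}<0$;
\item[c)] there is an explicit $U\in\mathbb Q^\cX$, with $U=0$ on $\cS$ and $c\le U\le2$ on $\cY$,
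such that $\ell_s:=-U^TBz_s\in[c,C]$ for all $s\in\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) The submatrix $A_\cY$ has one tridiagonal block for each path, and its spectrum lies in
$[c,C]$. The series $A_\cY^{-1}=C^{-1}\sum_k(\mathrm{Id}-A_\cY/C)^k$ gives the usual exponential
decay of its inverse; compare \cite{DMS}. Thus $|z_s|\le C\rho^k$ at the $k$-th node of a path
starting from $s$, and $z_s=0$ off these paths. In particular $\sum_l|(Bz_s)_l|\le C$, and a)
follows from \eqref{AB}.

b) The decay gives $|\Sigma_{ss'}|\le C\rho^L$. Let $\Pi$ be the set of interior nodes of the wire.
For small $t$, let $z_s(t)$ and $\Sigma_{ss'}(t)$ be defined with $A+tB$ in place of $A$. By
Cramer's rule for a tridiagonal matrix,
\[
 \Sigma_{ss'}(t)=-\frac{\prod_e(-A_e-tB_e)}{\det(A_\Pi+tB_\Pi)},
\]
where $e$ runs over the edges of the wire. An odd number of the $A_e$ are positive, so
$\Sigma_{ss'}>0$. The derivative of $z_s(t)$ vanishes on $\cS$, while $Az_{s'}$ vanishes on $\cY$,
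and the same is true with $s$ and $s'$ exchanged. Hence $\Sigma_{ss'}'(0)=T_{ss'}$. Logarithmic
differentiation gives
\[
 \frac{T_{ss'}}{\Sigma_{ss'}}=\sum_e\frac{B_e}{A_e}-\operatorname{tr}(A_\Pi^{-1}B_\Pi)
 \le5C-c\,(2L-5).
\]

c) Consider the path given by (N3), let $\Pi$ be its set of nodes in $\cY$, and let $j,k(s),k'$ be
the first three of them. By Cramer's rule, the value of $z_s$ at a node of $\Pi$ has the sign of
the product of the $-A_e$ over the preceding edges. So $z_s$ is negative at $j$, $k(s)$ and $k'$.
Moreover $(z_s)_j=-A_{sj}(A_\Pi^{-1})_{jj}\le-c$. It follows that $(Bz_s)_{k(s)}\le-c$. By the
decay, $\sum_{s'\ne s}|(Bz_s)_{k(s')}|\le C\rho^L$. We take $U=1$ at the nodes $k(s)$ and
$U=\varepsilon_0$ on the rest of $\cY$. Then $c-C\rho^L-C\varepsilon_0\le\ell_s\le C$, and it
suffices to fix a small rational $\varepsilon_0>0$.
\end{proof}

The next lemma solves the problem which will appear as the leading part of $(P_h)$. Let
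$r\in\mathbb R^\cX$ vanish on $\cY$. For $w\in\mathbb R^\cX$, let $v=v(w)$ minimize
$\frac12v^TAv+(Bw+r)^Tv$ under the constraint $v\ge0$ on $\cS$. With $\chi=Av+Bw+r$, it is
characterized by
\begin{equation}\label{mcp}
 \chi=0\ \text{ on }\cY;\qquad v_s\ge0,\quad\chi_s\ge0,\quad v_s\chi_s=0\quad\forall s\in\cS .
\end{equation}
Since $v^T\chi=0$, we have $|v|\le C(|w|+|r|)$. We define
\[
 \mathcal E(w)=U^TBv(w)+\tfrac12w^TBw .
\]

\begin{lemma}\label{lim}
There are a large integer $L$ and a rational $\gamma>0$ with the following property. For every
$L$-network we can compute in polynomial time a vector $r$, with entries in a fixed finite subset
of $\mathbb Q$, and a number $\mathcal E_*\in\mathbb Q$, such that
\[
 \min\mathcal E=\mathcal E_*-\gamma\,\alpha(\mathcal G_\cX).
\]
The minimum is attained at a vector $w$ with $|w|^2\le C|\cX|$.
\end{lemma}

\begin{proof}
For $I\subset\cS$, let $w^I$ be the vector supported in $\cY\cup I$ with $Aw^I=BU$ on $\cY\cup I$.
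Then $|w^I|^2\le C|\cX|$. Suppose that $v=v(w)$ is supported in $\cY\cup I$ and that $\chi=0$ on
this set. Then $U^TBv=(w^I)^TAv=-(w^I)^T(Bw+r)$, and hence
\begin{equation}\label{Phi}
 \mathcal E(w)=\tfrac12(w-w^I)^TB(w-w^I)+\Phi(I),\qquad \Phi(I):=-\tfrac12(w^I)^TBw^I-r^Tw^I .
\end{equation}
This applies to every $w$, with $I=\{s:v_s>0\}$. Thus $\mathcal E\ge\min_I\Phi(I)$.

We can write $w^I=w^\emptyset-\sum_{s\in I}x_sz_s$, where
\begin{equation}\label{x}
 \sum_{s'\in I}\Sigma_{ss'}x_{s'}=\ell_s\qquad\forall s\in I .
\end{equation}
With $\mathcal E_*=\Phi(\emptyset)$ and $p_s=r_s+z_s^TBw^\emptyset$, this gives
\[
 \Phi(I)-\mathcal E_*=\sum_{s\in I}\big(p_sx_s-\tfrac12T_{ss}x_s^2\big)
 -\sum_{\{s,s'\}\subset I}T_{ss'}x_sx_{s'} ,
\]
where the last sum runs over the wires with both ends in $I$. Let
$\bar x_s=\ell_s/\Sigma_{ss}\in[c,C]$. For $0<\gamma\le1$ we choose $r_s$ so that
\[
 p_s=\tfrac12T_{ss}\bar x_s-\gamma/\bar x_s,\qquad\text{that is,}\qquad
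 p_s\bar x_s-\tfrac12T_{ss}\bar x_s^2=-\gamma .
\]
For large $L$ the system \eqref{x} is uniformly diagonally dominant. Hence
\[
 |x_s-\bar x_s|\le C\sum_{s'\in I\setminus\{s\}}\Sigma_{ss'}\le C\rho^L ,
\]
and in particular $x_s\in[c,C]$. By Lemma \ref{wire} b) we obtain
\[
 \Phi(I)-\mathcal E_*\ge-\gamma|I|+(cL-C)\sum_{\{s,s'\}\subset I}\Sigma_{ss'} .
\]
We now fix $L$ so large that $cL-C\ge1$ and Lemma \ref{net} holds. The numbers $\Sigma_{ss'}$,
$T_{ss}$, $\ell_s$ and $z_s^TBw^\emptyset$ depend only on the paths starting from $s$, so they take
finitely many values. We can thus fix a rational $\gamma\in(0,1]$ such that, in every $L$-network,
$\Sigma_{ss'}\ge\gamma$ on each wire and $p_s>0$ at each switch. Then the $r_s$ also take finitely
many values. If $e(I)$ is the number of wires with both ends in $I$, we get
\[
 \Phi(I)-\mathcal E_*\ge-\gamma\big(|I|-e(I)\big)\ge-\gamma\,\alpha(\mathcal G_\cX),
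\]
because the removal of one end of each such wire leaves an independent set.

Conversely, let $I$ be a maximum independent set. Then $x_s=\bar x_s$ and
$\Phi(I)=\mathcal E_*-\gamma|I|$. Take $w=w^I$, and let $v$ be the vector supported in $\cY\cup I$
for which $\chi=Av+Bw+r$ vanishes on $\cY\cup I$. For every switch $s$,
\[
 \chi_s=z_s^T\chi=p_s+\sum_{s'\in I}\big(\Sigma_{ss'}v_{s'}-T_{ss'}\bar x_{s'}\big).
\]
For $s\in I$ this gives $\Sigma_{ss}v_s=T_{ss}\bar x_s-p_s>0$. For $s\notin I$ it then gives
$\chi_s\ge p_s>0$. So \eqref{mcp} holds, $v=v(w^I)$, and $\mathcal E(w^I)=\Phi(I)$ by \eqref{Phi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
a) No triangle of the refined mesh is obtuse, so \eqref{Z} holds. By Theorem \ref{conv}, $(P_h)$
is equivalent to \eqref{qp}. A convex quadratic program with rational data can be solved exactly
in polynomial time \cite{KTK}.

b) If we prescribe at each free node which of $u_l$ and $\xi_l$ vanishes, $(P_h)$ becomes a convex
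quadratic program. Such a prescription is a certificate, so the decision problem is in NP.

Let $\cX$ be a network as in Lemma \ref{net}. Choose a large $N$, polynomially bounded in $|\cX|$,
such that a translate of $\cX$ and all its neighbours lie in the interior of the obtuse initial
triangle. Put $\kappa=1/(MN^4)$ and choose the loads
\[
 F=AU-\kappa r\ \text{ on }\cX,\qquad F_l=-C_0\ \text{ for }l\in\cN\setminus\cX,
\]
where $C_0$ is a large integer independent of $N$ and $\cX$. They are bounded by $C_0$ and have
$O(\log N)$ bits.

Given a control $g$, write its $H$-projection onto the span of the $\varphi_l$, $l\in\cX$, as
$g_w=-\kappa N^2\sum_{l\in\cX}w_l\varphi_l$. Then
\[
 (g,\varphi_l)_H=-\kappa(Bw)_l\quad(l\in\cX),\qquad
 M\|g\|_H^2\ge M\|g_w\|_H^2=\kappa N^{-2}\,w^TBw .
\]
Define $R_0>0$ by $MR_0^2=|\Omega|(b+3)^2$. We claim that, for $\|g\|_H\le R_0$ and $v=v(w)$,
\begin{equation}\label{state}
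 u_{hg}=b\varphi_0+\sum_{l\in\cX}(U_l+\kappa v_l)\varphi_l .
\end{equation}
Indeed, $\kappa|w|\le C/N$ and $|r|\le CN$, so $\kappa|v|\le C/N$. For large $N$ the right-hand
side of \eqref{state} is therefore positive on $\cY$, belongs to $K_h$ and is bounded by $b+3$.
Its residual on $\cX$ is $A(U+\kappa v)-F+\kappa Bw=\kappa\chi$. At the other free nodes its
residual is at least $C_0-C$, which is positive for large $C_0$. So \eqref{lcp} follows from
\eqref{mcp}, and the claim is proved.

In particular $J_h(0)\le\frac M2R_0^2$, so every optimal control satisfies $\|g\|_H\le R_0$. Let
$J_*=\frac12b^2\|\varphi_0\|_H^2+\frac12N^{-2}U^TBU$. For $\|g\|_H\le R_0$, \eqref{state} gives
\[
 MN^6\big(J_h(g)-J_*\big)\ge\mathcal E(w)+\frac\kappa2\,v^TBv,
\]
with equality if $g=g_w$. For the minimizer $w$ of Lemma \ref{lim} we have $|w|+|v|\le CN$. Hence
$\|g_w\|_H\le CN^{-2}\le R_0$ and $\kappa v^TBv\le CN^{-2}$. We conclude that
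\begin{equation}\label{final}
 0\le MN^6\big(\min J_h-J_*\big)-\mathcal E_*+\gamma\,\alpha(\mathcal G_\cX)\le CN^{-2}.
\end{equation}
For large $N$ the right-hand side is less than $\gamma/4$. Then $\alpha(\mathcal G_\cX)\ge k$ if and
only if
\[
 \min J_h\le J_*+\frac{\mathcal E_*-\gamma(k-\frac12)}{MN^6}.
\]
Moreover, a value of $\min J_h$ with an error at most $\gamma/(4MN^6)$ determines the integer
$\alpha(\mathcal G_\cX)$. Now Lemma \ref{net} gives b).

c) Join two copies of the obtuse triangle along their longest side to form a parallelogram, and
let $\Gamma_1$ be one of its sides. Take $N\equiv1\pmod6$. The $(N-1)\times(N-1)$ interior nodes
can be divided into blocks of $3\times2$ nodes. Each block is the set of vertices of two disjoint
mesh triangles, which are translates of
\[
 \{(0,0),(0,1),(1,1)\}\qquad\text{and}\qquad\{(1,0),(2,0),(2,1)\}.
\]
We remove all these closed triangles and add their boundaries to $\Gamma_2$. The result is a
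connected Lipschitz polygon $\Omega_N$. Every free node now lies on $\Gamma_2$, so the traces of
the $\varphi_l$ are linearly independent in $Q$. Thus every load vector is produced by some
$q\in Q$ with $f=0$. Every edge still belongs to at least one triangle, so \eqref{AB} remains
true, and the entries of $A$ and $B$ still belong to a fixed finite set. These are the only
properties of $A$ and $B$ used above, and the proof of b) applies without change.
\end{proof}

\noindent\textbf{Remark 3}: For each of these instances the continuous problem $(P)$ is strongly
convex. The hard loads vary from node to node, so the data which produce them depend on $N$ and
are not resolved by the mesh. Theorem \ref{hard} concerns the accurate solution of $(P_h)$. It
does not say that $(P)$ is hard to approximate for fixed data.

\section{Conclusions}

The inequalities \eqref{C1} and \eqref{C2} hold when the stiffness matrix satisfies \eqref{Z}, and
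both are false in general. The uniqueness which they were meant to give is false too: one fixed
problem with constant data can have $2^N$ discrete optimal controls on regular quasi-uniform
meshes of size $h\asymp1/N$. By \cite{OT}, all of them converge to the same continuous optimal
control. Under uniform refinement in the plane, with the heat source as the input, and unless
$\mathrm P=\mathrm{NP}$, the absence of obtuse triangles is necessary and sufficient for $(P_h)$ to
be exactly solvable in polynomial time. We do not know whether $(P_h)$ is NP-hard on regular
meshes when $f=0$ and the domain is fixed.

\end{document}
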